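\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\LL}{\operatorname{LL}}

\title{Supervised Detection of Rare Contamination with Learned Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In supervised contamination detection, one tests whether $n$ observations from a reference distribution contain a fraction $\theta$ of points from a contamination distribution. The two distributions are known only through labeled samples, of sizes $n^0\geq n$ and $n^1$. We study rare contamination, $\theta\leq n^{-1/2}$, when the region or score that reveals it must be learned from a class of VC dimension or pseudo-dimension $V$. No smoothness or positivity is assumed.

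We construct a test whose level is guaranteed in finite samples. Suppose that the best score in the class detects $s$ contaminating points, with $s$ at most a small multiple of $\sqrt n$. Then our test detects $O(s)$ points as soon as $n^0\gtrsim Vn$ and $n^1\gtrsim Vs\log\log s$. For large $s$, the first condition is necessary for every class of regions, and the second, iterated logarithm included, is necessary for unions of intervals. Under the second condition we also obtain, in the rare regime, the minimax detection rate for smaller $n^0$ up to universal constants. The test covers the labeled anomalies greedily. Its analysis rests on a generalization inequality that holds at sample sizes where uniform convergence fails.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A sample is contaminated when some of its points come from a distribution other than the reference one. When labeled examples of both distributions are available, they can be used to learn where the contamination should appear. This paper asks how many examples are needed to do as well as someone who already knows where to look.

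\paragraph{Flow cytometry}
Gaucher, Blanchard and Chazal \cite{GBC} introduced this problem for the detection of rare cell populations. A cytometrist delimits a region of the marker space, called a \emph{gate}, and counts the cells inside it. If the gate is almost free of normal cells, a handful of abnormal cells suffices for detection. The detectable proportion is then far below the parametric rate $n^{-1/2}$.

The question posed in \cite{GBC} is whether such fast rates survive when the distributions are unknown. The test proposed there achieves them when a bin of the partition has probability zero under the reference distribution, and probability at least of order $1/\sqrt{n^1}$ under the contamination. The partition is found by a heuristic, and its quality is not compared with that of the best partition. We address this missing step, which is the cost of learning the gate.

\subsection{Related works}

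For known distributions, the regime $\theta\leq n^{-1/2}$ is that of sparse mixture detection \cite{Ingster,DJ,CW}. For distributions known through samples, the case $\theta=1$ is likelihood-free hypothesis testing. Its sample complexity is known, at least up to logarithms, for discrete and smooth distributions \cite{GP,GHP}, and for discrete distributions with unequal training sizes \cite{KPS}. Mixtures are treated in \cite{GJPS}, for bounded densities separated by a fixed kernel. Guarantees for estimating a density ratio with trees are given in \cite{LG}. Our setting differs in that the distributions are arbitrary and only the class of gates is restricted.

Choosing a gate is an instance of Neyman--Pearson classification \cite{SN,BLS}, whose distribution-free rates for the additive excess risk are known up to logarithms \cite{KK}. Detection requires multiplicative control of very small probabilities. For gates, the relative deviation bounds of Vapnik and Chervonenkis \cite{BBL} provide it when $n^0\gtrsim Vn\log n$ and $n^1\gtrsim Vs\log s$. This is the baseline that we improve. We remove the first logarithm by averaging over subsamples, as in optimal PAC learning \cite{Hanneke,Larsen}, and our proof of that step adapts the level-set argument of Aden-Ali, H{\o}gsgaard, Larsen and Zhivotovskiy \cite{AHLZ}. The second logarithm is of a different nature, because the best gate may miss all but a fraction $1/s$ of the labeled anomalies. It can be reduced to an iterated logarithm, and in general no further.

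Greedy covering is a classical way to learn rules \cite{Furnkranz,FF}. Our analysis of it borrows the principle of sample compression \cite{LW}, the stability of convex minimization \cite{BE}, and counting by deletion of a decodable subset, in the spirit of Park and Pham \cite{PP}. The power of the permutation test is bounded by the two-moment method of \cite{KBW}.

\subsection{Preliminary considerations}

\paragraph{The detection problem}
Let $P^0$ and $P^1$ be probability measures on a measurable space $\cX$, and write $Pg=\int g\,dP$. We observe three independent i.i.d.\ samples: $n^0$ reference points from $P^0$, $n^1$ labeled anomalies from $P^1$, and a test sample $X_1,\dots,X_n$ from $(1-\theta)P^0+\theta P^1$. The null hypothesis is $\theta=0$. Throughout, we assume that $n^0\geq n\vee8$. We put $\LL(x)=\log\log(x\vee e^e)$. Unnumbered constants $c$ and $C$ may change from line to line.

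\paragraph{Detection with a given score}
A \emph{score} is a measurable function $g:\cX\to[0,1]$, for instance the indicator of a gate. Its \emph{detection limit} is
\[
\tau(g)=\frac{\sqrt{P^0g^2/n}+1/n}{P^1g}.
\]
Given reference points $X'_1,\dots,X'_{n'}$, consider the statistic
\[
\widehat S=\frac1n\sum_{i\leq n}g(X_i)-\frac1{n'}\sum_{i\leq n'}g(X'_i).
\]
The \emph{permutation test of $g$} rejects if at most a fraction $\alpha$ of the permutations of the $n+n'$ points give a statistic greater than or equal to $\widehat S$.

\begin{lemma}\label{lem:fixed}
Let $\alpha\in(0,1)$ and $n'\geq n/2$. The permutation test of $g$ has level $\alpha$. There is a constant $C$, depending only on $\alpha$, such that if $C\tau(g)\leq n^{-1/2}$, its power is at least $1-\alpha/4$ against every $\theta\geq C\tau(g)$.
\end{lemma}

Conversely, in the rare regime no test does much better than the best score. Let $f^0,f^1$ be densities of $P^0,P^1$ with respect to a common measure. Let $g_\theta=1\wedge(\theta f^1/f^0)$, with $g_\theta=1$ where $f^0=0$.

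\begin{lemma}\label{lem:oracle}
Let $\theta\leq(8n)^{-1/2}$. If some test, which may depend on $P^0$ and $P^1$, has level $1/4$ and power $3/4$ against $\theta$, then $\tau(g_\theta)\leq11\,\theta$.
\end{lemma}

These standard facts suggest competing with $\tau_\cS=\inf_{g\in\cS}\tau(g)$, where $\cS$ is a class of scores. The \emph{pseudo-dimension} of $\cS$ is the VC dimension of the subgraphs
\[
R_g=\{(x,t)\in\cX\times[0,1):t<g(x)\},\qquad g\in\cS.
\]
For indicators, it is the VC dimension of the gates. To avoid measurability questions, the classes in our upper bounds are countable. Adding pointwise limits to $\cS$ does not change $\tau_\cS$.

\subsection{Outline and contribution}

Section~\ref{sec:test} introduces the test and bounds its detection rate (Theorem~\ref{thm:main}). In the rare regime, and for a class of pseudo-dimension $V$ that is stable under halving, it detects a constant multiple of $\tau_\cS$ when
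\[
n^0\geq Vn\qquad\text{and}\qquad n^1\geq C\,Vs\LL(s),\qquad\text{where } s=n\tau_\cS .
\]
Up to the iterated logarithm, each training sample should thus be $V$ times larger than the corresponding part of the test sample. If the class approximates the truncated likelihood ratio, the test matches the Neyman--Pearson test up to a constant (Corollary~\ref{cor:oracle}). The main ingredient is a theorem on greedy covering by an arbitrary VC class (Theorem~\ref{thm:greedy}).

Section~\ref{sec:lower} gives the lower bounds (Theorem~\ref{thm:lower}). The dependence on $n^0$ is optimal for every class of gates with $V\geq2$. The term $Vs$ is necessary for every class of gates when $V$ and $s$ are large, and the iterated logarithm is necessary for unions of intervals when $s$ is large. All proofs are in the Appendix.

\section{A non-asymptotic test with learned gates}\label{sec:test}

\subsection{Learning the score}

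\paragraph{Greedy covering}
Take a class of sets and a sample. For $l=1,2,\dots$, choose a set $R_l$ in the class that contains as many sample points as possible outside $R_1\cup\dots\cup R_{l-1}$. Ties are broken by a fixed enumeration of the class. Once no new point can be covered, set $R_l=\emptyset$. We denote by $\gamma_l$ the number of points newly covered by $R_l$, so that $\gamma_1\geq\gamma_2\geq\cdots$. We also put
\[
U_L=R_1\cup\dots\cup R_L,\qquad h=\max_{l\geq1}\ l^{-3/4}\one_{R_l}.
\]
We call $h$ the \emph{rank function}. It gives less weight to points that are covered later.

\paragraph{From scores to gates}
Let $\cS$ have pseudo-dimension at most $V$, where $V\geq1$. Attach an independent height $t\in[0,1)$ to each training point. Heights have density $2t$ for reference points and are uniform for anomalies. Let $Q^0$ and $Q^1$ be the laws of the lifted points. Then
\[
Q^0(R_g)=P^0g^2\qquad\text{and}\qquad Q^1(R_g)=P^1g,
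\]
so we may treat the subgraphs as gates. When the scores are indicators, heights play no role.

\subsection{Greedy Covering Test}

\begin{definition}[Greedy Covering Test]\label{def:test}
Fix $\alpha\in(0,1)$ and set
\[
a=\frac1n+\frac V{n^0}.
\]
Let $N=2^J$ be the largest power of two not exceeding $n^0/2$. Number the first $N$ reference points from $0$ to $N-1$. For $j=1,\dots,J$, let $I_j$ consist of those whose $j$-th binary digit is $1$.
\begin{enumerate}
\item Let $\cG_j$ be the class of subgraphs $R_g$, $g\in\cS$, that contain at most $4aN/\alpha$ lifted points of $I_j$.
\item Let $h_j$ be the rank function of the greedy covering of the lifted anomalies by $\cG_j$.
\item Define $\widehat g(x)=J^{-1}\sum_{j\leq J}\int_0^1h_j(x,t)\,dt$.
\item Apply the permutation test of $\widehat g$ to the test sample and the other $n^0-N$ reference points.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
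The Greedy Covering Test has level $\alpha$ for all $P^0$ and $P^1$. Moreover, there are an absolute constant $c>0$ and a constant $C$ depending only on $\alpha$ such that the following holds. Assume that some $g^*\in\cS$ satisfies
\[
P^0(g^*)^2\leq a\qquad\text{and}\qquad P^1g^*\geq b>0,
\]
and that $\kappa=n^1b/V\geq C$. Put
\[
\theta_0=\frac Cb\sqrt{\frac an}\ \Big(\frac1b\Big)^{2^{-c\kappa}}.
\]
If $\theta_0\leq n^{-1/2}$, the test has power at least $1-\alpha$ against every $\theta\geq\theta_0$. When $\kappa\geq C\LL(1/b)$, the last factor in $\theta_0$ is at most $e$.
\end{theorem}

The test uses neither $b$ nor $\theta$. The last factor in $\theta_0$ bounds the loss due to a shortage of labeled anomalies. Every further $O(V/b)$ of them replace this factor by its square root.

\subsection{Detection rate}

\begin{corollary}\label{cor:oracle}
Assume that $g/2\in\cS$ whenever $g\in\cS$. There is a constant $C$, depending only on $\alpha$, such that the following holds. Let $\theta_*\leq n^{-1/2}/C$ and $s=n\theta_*$, and suppose that
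\[
n^0\geq Vn\qquad\text{and}\qquad n^1\geq C\,Vs\LL(s).
\]
Then the Greedy Covering Test has power at least $1-\alpha$ against every $\theta\geq C\theta_*$ in each of these two cases:
\begin{enumerate}
\item[(a)] $\tau_\cS\leq\theta_*$;
\item[(b)] some test that knows $P^0$ and $P^1$ has level $1/4$ and power $3/4$ against $\theta_*$, and $\cS$ contains a score between $g_{\theta_*}/2$ and $g_{\theta_*}$.
\end{enumerate}
\end{corollary}

\paragraph{Fast rates}
Lemma 2 of \cite{GBC} considers regions $R_n$ with $P^0(R_n)\leq A/n$ and $P^1(R_n)\geq Bn^{-\gamma}$. Suppose that $\gamma<1/2$ and that these regions are unknown members of a class $\cG$ of VC dimension $V$. The scores $2^{-i}\one_R$, with $i\geq0$ and $R\in\cG$, have pseudo-dimension $O(V)$. For large $n$, case (a) gives the rate $n^{\gamma-1}$ as soon as $n^0\gtrsim Vn$ and $n^1\gtrsim Vn^\gamma\log\log n$. By comparison, the fast-rate guarantee of \cite{GBC} requires $n^1\gtrsim n^{2\gamma}$ even when the region is a bin of the partition.

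\paragraph{Trees}
Consider the scores that are constant on the leaves of an axis-aligned tree with $K$ leaves in $\mathbb R^d$. Their subgraphs have at most $(4d(m+1)^2)^K$ traces on $m$ points, so $V=O(K\log(2Kd))$. Under the conditions of Corollary~\ref{cor:oracle}, the test therefore competes with the best tree partition equipped with the best leaf weights.

\subsection{Generalization of greedy covering}

Uniform convergence guarantees that the first gate $R_1$ has probability of order $b$ only when the sample size is of order $(V/b)\log(1/b)$. With fewer points, $R_1$ may be a chance accumulation. The next result shows that some union $U_L$ is nevertheless informative.

\begin{theorem}\label{thm:greedy}
There are absolute constants $c,C>0$ such that the following holds. Let $\cG$ be a countable class of VC dimension at most $V$, where $V\geq1$. Let $Q$ be a probability measure such that $Q(R)\geq b$ for some $R\in\cG$. Cover $\ell$ i.i.d.\ points from $Q$ greedily. If $\kappa=\ell b/V\geq C$, then with probability at least $1-Ce^{-c\kappa}$,
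\[
Qh\ \geq\ \max_{L\geq1}\ L^{-3/4}Q(U_L)\ \geq\ c\,b^{1+2^{-c\kappa}}.
\]
\end{theorem}

Unions are useful because of the square root in $\tau(g)$. Taking $L$ gates multiplies the reference probability by at most $L$, and hence the noise by at most $\sqrt L$.

The Good--Turing formula \cite{Good} explains the iterated logarithm heuristically. Suppose that the gates are disjoint and that $N_j$ of them contain $j$ sample points. Their union has probability about $(j+1)N_{j+1}/\ell$. It is therefore informative unless $N_{j+1}$ is smaller than about $\sqrt{N_j}$, which can happen for only $\log\log(1/b)$ consecutive values of $j$. For overlapping gates, we replace this formula by Lemma~\ref{lem:gap}, which bounds $Q(U_L)$ from below whenever the gains $\gamma_l$ drop by a large multiple of $V$.

\section{Lower bounds}\label{sec:lower}

For a class of gates $\cG$, let $\cP(\cG,a',b)$ be the set of pairs $(P^0,P^1)$ such that some $R\in\cG$ has $P^0(R)\leq a'$ and $P^1(R)\geq b$. We say that a test \emph{detects $\theta$} over a set of pairs if, for each pair, it has level $1/10$ and power $9/10$ against every proportion at least $\theta$.

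\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for $1/n\leq b\leq1/8$.
\begin{enumerate}
\item[(i)] Let $\cG$ have VC dimension $V\in[2,\infty]$. Whatever $n^1$, no test detects
\[
c\,\min\bigg\{\frac1{\sqrt n},\ \frac1b\sqrt{\frac1n\Big(\frac1n+\frac V{n^0}\Big)}\bigg\}
\qquad\text{over }\cP(\cG,0,b).
\]
\item[(ii)] For every $\Lambda\geq1$ there is a constant $C_\Lambda$ with the following property. Let $\cG$ have finite VC dimension $V\geq C_\Lambda$, let $b\leq1/C_\Lambda$, and let $n^1\leq V/(C_\Lambda b)$. Whatever $n^0$, no test detects $\min\{c/\sqrt n,\ \Lambda/(nb)\}$ over $\cP(\cG,1/n,b)$.
\item[(iii)] Let $\cG$ consist of the unions of $v\geq1$ intervals of $[0,1]$ with rational endpoints, so that $V=2v$. Let $b\leq c$ and $n^1\leq c\,(v/b)\log\log(1/b)$. Whatever $n^0$, no test detects
\[
c\,\min\bigg\{\frac1{\sqrt n},\ \frac{\sqrt{\log\log(1/b)}}{nb}\bigg\}
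\qquad\text{over }\cP(\cG,1/n,b).
\]
\end{enumerate}
\end{theorem}

\paragraph{The minimax rate}
Let $\cG$ be any countable class with $2\leq V<\infty$. Suppose that $C\sqrt a\leq b\leq1/8$ and $n^1\geq C(V/b)\LL(1/b)$. By Theorem~\ref{thm:main} and part (i), the smallest detectable proportion over $\cP(\cG,a',b)$ is, for every $a'\leq a$ and up to universal constants,
\[
\frac1b\bigg(\frac1n+\sqrt{\frac V{n\,n^0}}\bigg).
\]
If $V=\infty$, part (i) rules out every rate faster than $n^{-1/2}$, however large the training samples are. Thus fast rates are uniformly attainable exactly for the classes of finite VC dimension.

\paragraph{Training sample sizes}
Take $b=2/s$ with $s=n\theta_*$. Every pair in $\cP(\cG,1/n,b)$ then has a gate with detection limit at most $\theta_*$. Fix $\Lambda$, let $s$ be large, and suppose that some test detects $\Lambda\theta_*\leq c/\sqrt n$ over these pairs. Part (i) forces $n^0\gtrsim Vn$, and part (ii) forces $n^1\gtrsim Vs$ when $V$ is large. For unions of intervals, part (iii) forces $n^1\gtrsim Vs\log\log s$. Hence neither sample size condition in Corollary~\ref{cor:oracle}(a) can be improved by more than a constant factor in general.

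\section{Conclusions}

For rare contamination, a gate from a class of dimension $V$ can be learned at a constant cost in the detection rate. Of order $Vn$ reference points and $Vs\log\log s$ labeled anomalies are sufficient, and in the worst case necessary, to compete with a gate that detects $s$ contaminating points.

We have not treated weak signals whose detection limit exceeds a small multiple of $n^{-1/2}$, nor the case $n^0<n$. Our constants are large. Each greedy step is an exact constrained optimization over the class, which can be expensive, so the results do not apply to the split-by-split heuristic of \cite{GBC}. Finally, we do not know which classes require the iterated logarithm, or whether it is the right order in case (b) of Corollary~\ref{cor:oracle}.

\begin{thebibliography}{99}
\bibitem{AHLZ} I. Aden-Ali, M. M. H{\o}gsgaard, K. G. Larsen and N. Zhivotovskiy. Majority-of-three: the simplest optimal learner? arXiv:2403.08831, 2024.
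\bibitem{BLS} G. Blanchard, G. Lee and C. Scott. Semi-supervised novelty detection. \emph{J. Mach. Learn. Res.}, 11, 2010.
\bibitem{BBL} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9, 2005.
\bibitem{BE} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.}, 2, 2002.
\bibitem{CW} T. T. Cai and Y. Wu. Optimal detection of sparse mixtures against a given null distribution. \emph{IEEE Trans. Inform. Theory}, 60, 2014.
\bibitem{DJ} D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.}, 32, 2004.
\bibitem{FF} J. H. Friedman and N. I. Fisher. Bump hunting in high-dimensional data. \emph{Stat. Comput.}, 9, 1999.
\bibitem{Furnkranz} J. F\"urnkranz. Separate-and-conquer rule learning. \emph{Artif. Intell. Rev.}, 13, 1999.
\bibitem{GBC} S. Gaucher, G. Blanchard and F. Chazal. Supervised contamination detection, with flow cytometry application. arXiv:2404.06093, 2024.
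\bibitem{GHP} P. R. Gerber, Y. Han and Y. Polyanskiy. Minimax optimal testing via classification. \emph{COLT}, 2023.
\bibitem{GJPS} P. R. Gerber, T. Jiang, Y. Polyanskiy and R. Sun. Kernel-based tests for likelihood-free hypothesis testing. \emph{NeurIPS}, 2023.
\bibitem{GP} P. R. Gerber and Y. Polyanskiy. Likelihood-free hypothesis testing. arXiv:2211.01126, 2022.
\bibitem{Good} I. J. Good. The population frequencies of species and the estimation of population parameters. \emph{Biometrika}, 40, 1953.
\bibitem{Hanneke} S. Hanneke. The optimal sample complexity of PAC learning. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem{Ingster} Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.}, 6, 1997.
\bibitem{KK} M. M. Kalan and S. Kpotufe. Distribution-free rates in Neyman--Pearson classification. arXiv:2402.09560, 2024.
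\bibitem{KBW} I. Kim, S. Balakrishnan and L. Wasserman. Minimax optimality of permutation tests. \emph{Ann. Statist.}, 50, 2022.
\bibitem{KPS} G. Kumar, Y. Pote and J. Scarlett. Asymmetric likelihood-free hypothesis testing. arXiv:2610.29798, 2026.
\bibitem{Larsen} K. G. Larsen. Bagging is an optimal PAC learner. \emph{COLT}, 2023.
\bibitem{LW} N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.
\bibitem{LG} R.-R. Liu and Z.-C. Guo. Hellinger decision trees for density ratio estimation: finite-sample guarantees. arXiv:2611.25936, 2026.
\bibitem{PP} J. Park and H. T. Pham. A proof of the Kahn--Kalai conjecture. \emph{J. Amer. Math. Soc.}, 37, 2024.
\bibitem{SN} C. Scott and R. Nowak. A Neyman--Pearson approach to statistical learning. \emph{IEEE Trans. Inform. Theory}, 51, 2005.
\end{thebibliography}

\appendix
\section{Proofs}

We use three classical facts about a class of VC dimension at most $V$, where $V\geq1$; see \cite[Sections 3 and 5]{BBL}. By Sauer's lemma, for $K\geq V$ the class has at most $(eK/V)^V$ traces on a set of at most $K$ points. If $\#R$ denotes the number of points in $R$ among $m$ i.i.d.\ draws from $Q$, then
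\begin{align}
\E\sup_R|\#R-mQ(R)|&\leq C\sqrt{Vm},\label{eq:vc}\\
\E\sup_R\big(mQ(R)-2\,\#R\big)_+&\leq CV\log(e+m/V).\label{eq:relvc}
\end{align}
We also use Chernoff's bounds for a binomial or Poisson variable $Y$. If $\E Y\leq\mu\leq k$, then $\PP(Y\geq k)\leq(e\mu/k)^k$. If $\E Y\geq\mu$, then $\PP(Y<\mu/2)\leq e^{-\mu/8}$.

\subsection{Proof of Theorem~\ref{thm:greedy}}

We first deduce the theorem from the following inequality, and then prove the inequality.

\begin{lemma}[Gap inequality]\label{lem:gap}
There are absolute constants $C_0,C_1,C\geq1$ such that, for every $G_0\geq1$, the following holds with probability at least $1-Ce^{-G_0}$. If $\gamma_1\geq G_0$, then for all $L<M$ such that $\Delta=\gamma_L-\gamma_M\geq C_0V$,
\begin{equation}\label{eq:gap}
Q(U_L)\geq\frac{L\Delta}{\ell}\exp\Big(-C_1\frac{\gamma_1+V\log M}{\Delta}\Big).
\end{equation}
\end{lemma}

Let $C_2=\max\{8C_0,\,80C_1+4\}$. Assume that $\kappa\geq C_2$, and put $r=\lfloor\kappa/C_2\rfloor\geq\kappa/(2C_2)$. Write $G=\gamma_1$. By Chernoff's bound and Lemma~\ref{lem:gap}, with probability at least $1-Ce^{-\kappa/8}$ we have $G\geq\ell b/2=\kappa V/2$ and \eqref{eq:gap} holds. We work on this event. Define
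\[
L_0=\big\lceil\max\{e^\kappa,\ (8/b)^{2^{-r}}\}\big\rceil,\qquad L_{i+1}=L_i^2 .
\]
Then $L_r\geq8/b$. Since $\gamma_l\leq\ell/l$, we get $\gamma_{L_r}\leq G/4$.

\paragraph{Case 1: $\gamma_{L_0}\leq G/2$.}
Apply \eqref{eq:gap} with $L=1$ and $M=L_0$. Here $\Delta\geq G/2\geq\kappa V/4\geq C_0V$. Using $\log L_0\leq1+\kappa+2^{-r}\log(8/b)$ and $\kappa\geq4C_1$, we obtain
\[
Q(U_1)\geq\frac b4\exp\Big(-2C_1-\frac{4C_1}{\kappa}\log L_0\Big)\geq\frac{e^{-6C_1-1}}{32}\,b^{1+2^{-r}}.
\]

\paragraph{Case 2: $\gamma_{L_0}>G/2$.}
There is an $i<r$ such that
\[
\Delta=\gamma_{L_i}-\gamma_{L_{i+1}}\geq\frac G{4r}\geq\frac{C_2V}8\geq C_0V .
\]
Take $L=L_i$ and $M=L^2$. Since $r\leq(\log L)/C_2$,
\[
\frac{G+V\log M}{\Delta}\leq4r+\frac{16\log L}{C_2}\leq\frac{20\log L}{C_2},
\qquad
\frac\Delta\ell\geq\frac b{8r}\geq\frac b8L^{-1/C_2}.
\]
Thus \eqref{eq:gap} gives $Q(U_L)\geq\frac b8L^{1-(20C_1+1)/C_2}\geq\frac b8L^{3/4}$.

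\medskip
In both cases the theorem follows, because $h\geq L^{-3/4}$ on $U_L$. \qed

\subsubsection{A stable hitting set}

Let $Z_1,\dots,Z_\ell$ be the sample. We identify points with their indices in $[\ell]$, so that repeated values count separately. Call $B\subset[\ell]$ \emph{coverable} if it is contained in a set of $\cG$.

Fix $u\geq0$ and $\epsilon\in(0,1)$. Let $\psi$ be the convex function with $\psi(0)=0$ and $\psi'(w)=\min\{w/\epsilon,1\}$. For $T\subset[\ell]$, let $\omega^T$ be the solution of least Euclidean norm of
\[
\min_{\omega\in[0,1]^T}\ \sum_{i\in T}\psi(\omega_i)
\qquad\text{subject to}\qquad
\sum_{i\in B}(1-\omega_i)\leq u\quad\text{for every coverable }B\subset T .
\]
The constant vector $1$ is feasible. Define
\[
W(T)=\{i\in T:\omega^T_i\geq\epsilon/2\},\qquad w^T_i=\omega^T_i\,\one\{\omega_i^T\geq\epsilon\}.
\]
These objects depend only on $(Z_i)_{i\in T}$. We regard $w^T$ as a measure on $T$.

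\begin{lemma}\label{lem:stable}
(a) Suppose that every coverable set has at most $u$ elements outside a set $Y\subset[\ell]$. Then $|W(T)|\leq8|Y|/\epsilon$ for all $T$.

(b) For all $D\subset T$, we have $w^T\big(T\setminus W(T\setminus D)\big)\leq5|D|$.
\end{lemma}

\begin{proof}
For (a), the indicator of $Y\cap T$ is feasible and has cost at most $|Y|$. Each element of $W(T)$ costs at least $\psi(\epsilon/2)=\epsilon/8$.

For (b), write $\omega=\omega^T$ and $\omega'=\omega^{T\setminus D}$. The restriction of $\omega$ is feasible for $T\setminus D$. The extension of $\omega'$ by $1$ on $D$ is feasible for $T$. First-order optimality in the two programs gives
\[
\sum_{i\in T\setminus D}\psi'(\omega'_i)(\omega_i-\omega'_i)\geq0,\qquad
\sum_{i\in T\setminus D}\psi'(\omega_i)(\omega'_i-\omega_i)+\sum_{i\in D}\psi'(\omega_i)(1-\omega_i)\geq0 .
\]
Adding these inequalities yields
\[
\sum_{i\in T\setminus D}\big(\psi'(\omega_i)-\psi'(\omega'_i)\big)(\omega_i-\omega'_i)\leq|D| .
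\]
All terms are nonnegative, and a term with $\omega_i\geq\epsilon$ and $\omega'_i<\epsilon/2$ is at least $\omega_i/4$. Such indices therefore have total weight at most $4|D|$. The indices in $D$ have total weight at most $|D|$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:gap}}

Fix integers $1\leq L<M$, $u\geq0$, $\Delta\geq C_0V$ and $G\geq u+\Delta$. Put
\[
\Gamma=G+V\log M,\quad p=\frac{L\Delta}\ell e^{-C_1\Gamma/\Delta},\quad
\epsilon=\frac\Delta{2G},\quad K=\frac{16MG^2}\Delta,\quad k=\frac{L\Delta}{640},
\]
with $C_1=6000$. We bound the probability of the event
\[
\mathcal E=\{\gamma_1=G,\ \gamma_L=u+\Delta,\ \gamma_M=u,\ Q(U_L)\leq p\}.
\]
To do so, we show that on $\mathcal E$ many subsamples predict the remaining points improbably well.

\paragraph{Lists and lucky subsamples}
For $T\subset[\ell]$, define a list $\mathcal U(T)$ as follows. It is empty if $|W(T)|>K$. Otherwise, consider each $L$-tuple of traces on $W(T)$ that is realized by some $R'_1,\dots,R'_L\in\cG$ with $Q(\bigcup_lR'_l)\leq p$. Choose the first such realization in a fixed enumeration, and put its union in $\mathcal U(T)$. The list depends on the data only through $(Z_i)_{i\in T}$. By Sauer's lemma it has at most $(eK/V)^{VL}$ members.

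Call $T$ \emph{lucky} if some member of $\mathcal U(T)$ contains at least $k$ points with indices outside $T$. These points are independent of the list, and $\ell p\leq k$. Hence, for each fixed $T$,
\begin{equation}\label{eq:lucky}
\PP(T\text{ is lucky})\leq(eK/V)^{VL}(e\ell p/k)^k .
\end{equation}

\paragraph{Many subsamples are lucky on $\mathcal E$}
Assume that $\mathcal E$ holds. The union $U_{M-1}$ contains at most $MG$ sample points, and every set of $\cG$ contains at most $\gamma_M=u$ others. By Lemma~\ref{lem:stable}(a), $|W(T)|\leq K$ for all $T$.

For $l\leq L$, let $B_l$ be the set of points newly covered by $R_l$. These sets are disjoint and coverable, and $u+\Delta\leq|B_l|\leq G$. Let $B$ be their union. We claim that for every $T\supset B$ there is a set $D\subset B$ such that $T\setminus D$ is lucky.

Fix such a $T$. Feasibility of $\omega^T$ gives
\[
w^T(B_l)\geq|B_l|-u-\epsilon|B_l|\geq\Delta/2 .
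\]
Let $q_l$ be the probability measure on $B_l$ proportional to $w^T$. Its atoms have mass at most $2/\Delta$. Draw $m=\lfloor\Delta/40\rfloor$ independent indices from $q_l$, and let $D_l$ be the set of distinct indices drawn. Counting colliding pairs gives $\E(m-|D_l|)\leq m^2/\Delta\leq m/40$. If $C_0$ is large enough, then $m\geq\Delta/80$ and the right-hand side of \eqref{eq:vc} is at most $m/8$. Since $1/40+1/8<1/4$, we can fix an outcome of the draws such that
\begin{equation}\label{eq:net}
|D_l\cap R|\geq m\,q_l(R)-m/4\qquad\text{for all }R\in\cG .
\end{equation}

Let $D=\bigcup_lD_l$ and $W'=W(T\setminus D)$. By Lemma~\ref{lem:stable}(b),
\[
\sum_{l\leq L}q_l(B_l\setminus W')\leq\frac2\Delta\cdot5Lm\leq\frac L4 .
\]
Hence $q_l(B_l\cap W')\geq1/2$ for at least $L/2$ values of $l$. Since $Q(U_L)\leq p$, the list $\mathcal U(T\setminus D)$ contains a union $\bigcup_lR'_l$ in which each $R'_l$ has the same trace on $W'$ as $R_l$. In particular, $R'_l$ contains $B_l\cap W'$. By \eqref{eq:net}, it contains at least $m/4$ points of $D_l$ for at least $L/2$ values of $l$. The union thus contains at least $Lm/8\geq k$ points of $D$, which proves the claim.

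The map $T\mapsto T\setminus D$ is injective, because $T=(T\setminus D)\cup B$. So on $\mathcal E$ there are at least $2^{\ell-|B|}\geq2^{\ell-LG}$ lucky sets.

\paragraph{Conclusion}
We sum \eqref{eq:lucky} over the $2^\ell$ sets $T$ and apply Markov's inequality. This gives
\[
\PP(\mathcal E)\leq2^{LG}(eK/V)^{VL}(e\ell p/k)^k .
\]
Since $V\leq\Delta\leq G$, we have $\log(eK/V)\leq\log M+6G/V$. Since $\log(640e)\leq8$ and $\Delta\leq\Gamma$, it follows that
\[
\log\PP(\mathcal E)\leq7L\Gamma+\frac{8-C_1}{640}L\Gamma\leq-2L\Gamma .
\]
Thus $\PP(\mathcal E)\leq e^{-2LG}M^{-2}$. For each $G$ there are at most $G^2$ pairs $(u,\Delta)$. Summing over these pairs, over $L$ and $M$, and over $G\geq G_0$ gives at most $Ce^{-G_0}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

In this subsection, $C$ may depend on $\alpha$. Theorem~\ref{thm:greedy} controls $\widehat g$ under $P^1$. The next lemma controls it under $P^0$.

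\begin{lemma}\label{lem:reference}
For all $P^0$ and $P^1$, we have $\E P^0\widehat g^{\,2}\leq Ca$.
\end{lemma}

The score $\widehat g$ is independent of the points used in step 4 of Definition~\ref{def:test}. The level therefore follows from Lemma~\ref{lem:fixed}.

For the power, put $b'=b^{1+2^{-c\kappa}}$, with $c$ as in Theorem~\ref{thm:greedy}. By Markov's inequality, with probability at least $1-\alpha/4$ the subgraph $R_{g^*}$ contains at most $4aN/\alpha$ of the first $N$ lifted reference points. It then belongs to every $\cG_j$. Conditionally on these points, Theorem~\ref{thm:greedy} shows that for each $j$ the inequality $Q^1h_j\geq cb'$ fails with probability at most $\alpha/8$, provided that $\kappa\geq C$. By Markov's inequality, it holds for at least half of the indices $j$, except with probability $\alpha/4$. In that case $P^1\widehat g\geq cb'/2$.

By Lemma~\ref{lem:reference}, $P^0\widehat g^{\,2}\leq Ca$ except with probability $\alpha/4$. Since $a\geq1/n$, we conclude that with probability at least $1-3\alpha/4$,
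\[
\tau(\widehat g)\leq\frac C{b'}\sqrt{\frac an}.
\]
Lemma~\ref{lem:fixed}, applied conditionally on $\widehat g$, gives the stated power. Finally, $\kappa\geq C\LL(1/b)$ implies $2^{-c\kappa}\log(1/b)\leq1$. \qed

\subsubsection{Proof of Lemma~\ref{lem:reference}}

Write $\|\cdot\|$ for the norm of $L^2(P^0)$. For a measurable $h:\cX\times[0,1)\to[0,1]$, let $g_h(x)=\int_0^1h(x,t)\,dt$. Every measurable $E\subset[0,1)$ satisfies $(\int_Edt)^2\leq\int_E2t\,dt$. The layer-cake formula and Minkowski's inequality therefore give
\begin{equation}\label{eq:layer}
\|g_h\|\leq\int_0^1\sqrt{Q^0(h>\lambda)}\,d\lambda .
\end{equation}

\paragraph{A local bound}
Fix $j\neq j'$, and note that $I=I_j\setminus I_{j'}$ has $N/4$ elements. For a measurable $D\subset\cX\times[0,1)$, let $\xi_D$ be the supremum of $Q^0(R\cap D)$ over the subgraphs $R$ that contain at most $4aN/\alpha$ lifted points of $I$, with $\sup\emptyset=0$. These subgraphs include all of $\cG_j$. We claim that, with $q=Q^0(D)$,
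\begin{equation}\label{eq:local}
\E\xi_D\leq Ca\log(e+q/a).
\end{equation}
We may assume that $q>0$. Given the number $m$ of points of $I$ in $D$, these points are i.i.d.\ from $Q^0(\cdot\mid D)$. By \eqref{eq:relvc} and the bound $Q^0(R\mid D)\leq1$,
\[
\E[\xi_D\mid m]\leq\frac{q\,\phi(m)}{m+1},\qquad\text{where}\quad\phi(x)=1+8aN/\alpha+CV\log(e+x/V).
\]
Let $N'=N/4+1$, and let $m'$ be binomial with parameters $N'$ and $q$. Then $q\,\PP(m=i)/(i+1)=\PP(m'=i+1)/N'$. As $\phi$ is increasing and concave, $\E\xi_D\leq\phi(N'q)/N'$. This proves \eqref{eq:local}, because $V/N'\leq16a$ and $x\mapsto x\log(e+q/x)$ is increasing.

The set $\{h_j>\lambda\}$ is a union of at most $\lambda^{-4/3}$ members of $\cG_j$. Consequently,
\begin{equation}\label{eq:levels}
Q^0\big(D\cap\{h_j>\lambda\}\big)\leq\min\{q,\ \lambda^{-4/3}\xi_D\}.
\end{equation}

\paragraph{Diagonal terms}
Take for $D$ the whole space. By \eqref{eq:layer} and \eqref{eq:levels}, $\|g_{h_j}\|^2\leq9\xi_D$. Since $1/a\leq n^0\leq4N$, inequality \eqref{eq:local} gives $\E\|g_{h_j}\|^2\leq CaJ$.

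\paragraph{Cross terms}
Let $\mathcal F$ be generated by the lifted anomalies and the lifted points of $I_j\cap I_{j'}$. Put $\bar h_j=\E[h_j\mid\mathcal F]$. Fix $\lambda\in(0,1)$, and let $D=\{\bar h_j>\lambda\}$ and $z=Q^0(D)/a$. The set $D$ is independent of the points of $I$, so \eqref{eq:local} applies conditionally on $\mathcal F$. Integrating \eqref{eq:levels} over the level gives $\int_Dh_j\,dQ^0\leq4\xi_D^{3/4}(az)^{1/4}$. By Jensen's inequality,
\[
\lambda az\leq\int_D\bar h_j\,dQ^0\leq Ca\,z^{1/4}\log^{3/4}(e+z).
\]
Hence $z\leq C\lambda^{-4/3}\log(e+z)$. As $\log(e+z)\leq Cz^{1/9}$ for $z\geq1$, we get $z\leq C\lambda^{-3/2}$. Now \eqref{eq:layer} yields $\|g_{\bar h_j}\|\leq C\sqrt a$. The same bound holds for $j'$. Since $h_j$ and $h_{j'}$ are independent given $\mathcal F$,
\[
\E P^0(g_{h_j}g_{h_{j'}})=\E P^0(g_{\bar h_j}g_{\bar h_{j'}})\leq Ca .
\]
Expanding the square of $\widehat g=J^{-1}\sum_jg_{h_j}$ completes the proof. \qed

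\subsection{Proof of the preliminary lemmas and of the corollary}

\subsubsection{Proof of Lemma~\ref{lem:fixed}}

The level follows from exchangeability. Let $\widehat v$ be the mean of $g^2$ over the $n+n'$ points. Under a uniform random permutation, the statistic has mean zero and variance at most
\[
\Big(\frac1n+\frac1{n'}\Big)\frac{n+n'}{n+n'-1}\,\widehat v\leq\frac{6\widehat v}n .
\]
By Chebyshev's inequality, the test rejects when $\widehat S>\sqrt{6\widehat v/(n\alpha)}$.

Put $y=\theta P^1g$ and $v=P^0g^2+y$. Then $\E\widehat v\leq v$ and $\operatorname{Var}\widehat S\leq3v/n$. With probability at least $1-\alpha/4$, we have both $\widehat v\leq8v/\alpha$ and $\widehat S\geq\E\widehat S-\sqrt{24v/(n\alpha)}$. It therefore suffices to show that $\E\widehat S\geq(12/\alpha)\sqrt{v/n}$.

The assumption $C\tau(g)\leq n^{-1/2}$ gives $P^1g\geq C\sqrt{P^0g^2}\geq CP^0g$, so $\E\widehat S\geq y/2$ when $C\geq2$. The assumption $\theta\geq C\tau(g)$ gives $v/n\leq y^2(C^{-2}+C^{-1})$. The required inequality follows for $C$ large enough. \qed

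\subsubsection{Proof of Lemma~\ref{lem:oracle}}

Let $f=(1-\theta)f^0+\theta f^1$ and $H^2=\int(\sqrt f-\sqrt{f^0})^2$. The two laws of the test sample are at total variation distance at least $1/2$ and at most $\sqrt{nH^2}$. Thus $H^2\geq1/(4n)$.

Where $f^1\leq f^0$, the integrand of $H^2$ is at most $\theta^2f^0$. Elsewhere it is at most $\min\{\theta f^1,(\theta f^1)^2/f^0\}=\theta f^1g_\theta$. Hence $y=\theta P^1g_\theta\geq H^2-\theta^2\geq1/(8n)$. Moreover, $f^0g_\theta\leq\theta f^1$ implies $P^0g_\theta^2\leq y$. We conclude that
\[
\tau(g_\theta)\leq\theta\Big(\frac1{\sqrt{ny}}+\frac1{ny}\Big)\leq(\sqrt8+8)\,\theta\leq11\,\theta .
\]
\qed

\subsubsection{Proof of Corollary~\ref{cor:oracle}}

In case (a), choose $g\in\cS$ with $\tau(g)\leq2\theta_*$, and put $x=\sqrt{nP^0g^2}$. Then $P^1g\geq(x+1)/(2s)$. Let $i\geq0$ be the smallest integer with $2^i\geq x$, so that $2^i\leq2(x+1)$. The score $g^*=2^{-i}g$ belongs to $\cS$ and satisfies $P^0(g^*)^2\leq1/n$ and $P^1g^*\geq1/(4s)$. Apply Theorem~\ref{thm:main} with $b=1/(4s)$, noting that $a\leq2/n$.

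In case (b), Lemma~\ref{lem:oracle} gives $\tau_\cS\leq2\tau(g_{\theta_*})\leq22\,\theta_*$. Apply case (a) to $22\,\theta_*$ and enlarge $C$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the second moment method after a standard Poissonization. Let $\pi_\lambda$ be the Poisson mass function with mean $\lambda\geq0$. For $\nu>0$,
\begin{equation}\label{eq:poisson}
\sum_{x\geq0}\frac{\pi_\lambda(x)\pi_{\lambda'}(x)}{\pi_\nu(x)}=\exp\Big(\frac{(\lambda-\nu)(\lambda'-\nu)}\nu\Big).
\end{equation}

\begin{lemma}\label{lem:poissonization}
Let $(\mu^0,\mu^1)$ be a random pair of finite measures. Suppose that, with probability at least $3/4$, both total masses lie in $[1,2]$ and the normalized pair belongs to a set $\cP$. Let $\ell\geq10n^1$ and $\vartheta\in(0,1]$. Let $\PP_\vartheta$ be the joint law of three Poisson processes that are independent given $(\mu^0,\mu^1)$, with intensities
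\[
10n^0\mu^0,\qquad\ell\mu^1,\qquad10n(\mu^0+\vartheta\mu^1).
\]
If $\chi^2(\PP_\vartheta\|\PP_0)\leq1/4$, no test detects $\vartheta/3$ over $\cP$.
\end{lemma}

\begin{proof}
Suppose that such a test exists. Order each process at random, and apply the test to its first $n^0$, $n^1$ and $n$ points respectively. For a pair with the stated properties, each process has too few points with probability at most $e^{-5}$. The contamination proportion is at least $\vartheta/(2+\vartheta)\geq\vartheta/3$. The rejection probabilities under $\PP_\vartheta$ and $\PP_0$ thus differ by at least $8/10-2(1/4+3e^{-5})>1/4$. This is impossible, since the total variation distance is at most $\frac12\sqrt{\chi^2}\leq1/4$.
\end{proof}

\subsubsection{Proof of part (i)}

Let $d=\min\{V-1,n^0\}$, and let $x_0,\dots,x_d$ be shattered. First take $P^0=\delta_{x_0}$ and $P^1=(1-b)\delta_{x_0}+b\delta_{x_1}$. The two laws of the test sample are at total variation distance at most $n\theta b$. Hence no test detects $1/(2nb)$.

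Next, let $\zeta_1,\dots,\zeta_d$ be independent Bernoulli variables with mean $1/8$, and put
\[
\mu^0=\delta_{x_0}+\frac1{n^0}\sum_{i=1}^d\zeta_i\delta_{x_i},\qquad
\mu^1=\delta_{x_0}+\frac{8b}d\sum_{i=1}^d\delta_{x_i}.
\]
Both masses lie in $[1,2]$. With probability at least $5/6$, at least $d/4$ of the $\zeta_i$ vanish. A gate with trace $\{x_i:i\geq1,\ \zeta_i=0\}$ then shows that the normalized pair belongs to $\cP(\cG,0,b)$.

The labeled anomalies carry no information, since $\mu^1$ is deterministic. Put $\nu=10n/n^0\leq10$ and $\eta=80n\vartheta b/d$. The reference and test counts at $x_i$, for $i\geq1$, have joint law
\[
\tfrac78\,\pi_0\otimes\pi_\eta+\tfrac18\,\pi_{10}\otimes\pi_{\nu+\eta}.
\]
Under the null hypothesis $\eta=0$, and this law is at least $\frac18\pi_{10}\otimes\pi_\nu$. By \eqref{eq:poisson}, the $\chi^2$ divergence at $x_i$ is at most
\[
16\Big[e^{10+\nu}\big((1-e^{-\eta})^2+e^{-2\eta}(e^{\eta^2/\nu}-1)\big)+e^{\eta^2/\nu}-1\Big]\leq C\eta^2/\nu,
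\]
provided that $\eta^2\leq\nu$. The counts at different points are independent, and $x_0$ contributes a factor $e^{10n\vartheta^2}$. Therefore
\[
1+\chi^2(\PP_\vartheta\|\PP_0)\leq\exp\big(10n\vartheta^2+Cnn^0\vartheta^2b^2/d\big).
\]
Take $\vartheta=c\min\{n^{-1/2},\,b^{-1}\sqrt{d/(nn^0)}\}$ with $c$ small. Then $\eta^2\leq\nu$, and Lemma~\ref{lem:poissonization} applies. If $d=n^0$, the minimum equals $n^{-1/2}$. Otherwise $d\geq V/2$. Combining this with the first construction proves (i). \qed

\subsubsection{Planted cells}

Parts (ii) and (iii) use a common construction. For a measure $F$ with finite support in $[0,\lambda_*]$ and total mass $|F|$, define
\[
S(F)=\frac1{\lambda_*^2}\sum_{z\geq0}\frac{\big(\int\lambda\,\pi_\lambda(z)\,dF(\lambda)\big)^2}{\int\pi_\lambda(z)\,dF(\lambda)} .
\]

\begin{lemma}\label{lem:planted}
Let $v\geq1$ be an integer and $\lambda_*>0$. Assume that
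\[
F(\{\lambda_*\})=20,\qquad|F|\leq\frac1{12b}\leq n,\qquad n^1\leq\frac{\lambda_*v}{20b}.
\]
Put $N=\lceil v|F|\rceil$. Assume that $\cG$ either shatters $N+1$ points or is the class in part (iii). If
\[
40\Lambda^2e^{40\Lambda^2/v}S(F)\leq1/10,
\]
then no test detects $\frac13\min\{\frac1{10\sqrt n},\frac\Lambda{nb}\}$ over $\cP(\cG,1/n,b)$.
\end{lemma}

\begin{proof}
We use a background and $N$ cells. These are the shattered points in the first case, and intervals partitioning $[0,1]$ in the second. Let $\mu^0$ give mass $1$ to the background and $1/(nv)$ to each cell. Its total mass is at most $2$. Draw $\lambda_1,\dots,\lambda_N$ independently from the law
\[
\frac vNF+\Big(1-\frac{v|F|}N\Big)\delta_0 .
\]
Let $\mu^1$ give mass $1$ to the background and $2b\lambda_i/(v\lambda_*)$ to cell $i$. On each interval, both measures are uniform, so the counts are sufficient statistics.

The number of cells with $\lambda_i=\lambda_*$ is binomial with mean $20v$. By Chebyshev's inequality, it is less than $v$ with probability at most $1/18$. The cells have expected total $\mu^1$-mass at most $2b|F|\leq1/6$, so this mass exceeds $1$ with probability at most $1/6$. Outside these two events, a gate formed by $v$ cells with $\lambda_i=\lambda_*$ shows that the normalized pair belongs to $\cP(\cG,1/n,b)$.

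We apply Lemma~\ref{lem:poissonization} with $\ell=\lambda_*v/(2b)$ and $\vartheta=\min\{\frac1{10\sqrt n},\frac\Lambda{nb}\}$. The reference process carries no information, since $\mu^0$ is deterministic. In cell $i$, the number $Z$ of labeled anomalies is Poisson with mean $\lambda_i$. The test count is Poisson with mean $\nu+\eta\lambda_i/\lambda_*$, where $\nu=10/v$ and $\eta=20n\vartheta b/v$. Put $y=\eta^2/\nu\leq40\Lambda^2/v$. Let $\lambda,\lambda'$ be conditionally independent draws from the law of $\lambda_i$ given $Z$. By \eqref{eq:poisson}, the cell contributes to $1+\chi^2$ the factor
\[
\E\exp\Big(\frac{y\lambda\lambda'}{\lambda_*^2}\Big)\leq1+ye^y\,\frac{\E[\lambda\lambda']}{\lambda_*^2}\leq1+ye^y\,\frac vN\,S(F).
\]
Multiplying over the cells and the background gives
\[
1+\chi^2(\PP_\vartheta\|\PP_0)\leq\exp\big(10n\vartheta^2+vye^yS(F)\big)\leq e^{1/5}<5/4 .\qedhere
\]
\end{proof}

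\subsubsection{Proof of part (ii)}

Let $M=\lceil5\cdot10^6\Lambda^2\rceil$, $\lambda_*=1/M$ and $F=20\delta_{\lambda_*}+M\delta_0$. The term $z=0$ in $S(F)$ is at most $400/M$. The other terms sum to $20(1-e^{-\lambda_*})\leq20/M$. Take $v=\lfloor(V-1)/(M+20)\rfloor$. For $C_\Lambda$ large enough, we have $v\geq360\Lambda^2$, and the conditions of Lemma~\ref{lem:planted} on $|F|$ and $n^1$ hold. Since $360\Lambda^2\cdot e\cdot420/M\leq1/10$, the lemma applies with $3\Lambda$ in place of $\Lambda$. \qed

\subsubsection{Proof of part (iii)}

We hide the planted cells among decoys, with one family of decoys for each likely value of the labeled count. Let $H=\lfloor\frac12\log\log(1/b)\rfloor$, which is large because $b\leq c$. Put $\lambda_*=H/10\geq1$ and $\varepsilon=e^{-H^2}$. For $0\leq j\leq H$, define
\[
\rho_j=\varepsilon^{3^{H-j}},\qquad M_j=\rho_j^{-(j+1)},\qquad\text{and let}\quad F=20\delta_{\lambda_*}+\sum_{j=0}^HM_j\delta_{\rho_j}.
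\]
Since $(j+1)3^{H-j}\leq3^H\leq(\log(1/b))^{0.55}$, we have, for small $b$,
\[
|F|\leq20+(H+1)\exp(H^23^H)\leq1/(12b).
\]

Write $m_z=\int\pi_\lambda(z)\,dF(\lambda)$. The Cauchy--Schwarz inequality gives
\[
\lambda_*^2S(F)\leq(H+2)\sum_{\lambda}\sum_{z\geq0}\frac{\big(F(\{\lambda\})\,\lambda\,\pi_\lambda(z)\big)^2}{m_z},
\]
where $\lambda$ ranges over the $H+2$ atoms of $F$. We use two lower bounds on the denominator:
\[
m_z\geq F(\{\lambda\})\pi_\lambda(z)\quad\text{for all }z,\qquad
m_z\geq M_z\pi_{\rho_z}(z)\geq\frac1{e\,z!\,\rho_z}\quad\text{for }z\leq H .
\]

\paragraph{Decoys}
Take $\lambda=\rho_j$. By the first bound, the terms with $z\geq j$ sum to at most
\[
M_j\rho_j^2\sum_{z\geq j}\pi_{\rho_j}(z)\leq M_j\rho_j^{j+2}=\rho_j .
\]
For $z<j$, we have $\rho_z=\rho_j^{3^{j-z}}$. By the second bound, the term of index $z$ is at most
\[
\frac e{z!}\,\rho_j^{3^{j-z}-2(j-z)}\leq\frac{e\,\rho_j}{z!}.
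\]
Each decoy atom therefore contributes at most $(1+e^2)\rho_j\leq9\varepsilon$.

\paragraph{Planted atom}
Take $\lambda=\lambda_*$. By the second bound, the terms with $z\leq H$ sum to at most $400e\lambda_*^2H!\,\varepsilon$. By the first bound and Chernoff's inequality, the remaining terms sum to at most $20\lambda_*^2(e/10)^H\leq20\lambda_*^2e^{-H}$.

\paragraph{Conclusion}
For $H$ large enough,
\[
S(F)\leq(H+2)\big(9(H+1)\varepsilon+400e\,H!\,\varepsilon+20e^{-H}\big)\leq e^{-H/2}.
\]
With $\Lambda^2=H/200$, we obtain $40\Lambda^2e^{40\Lambda^2/v}S(F)\leq(H/5)e^{-3H/10}\leq1/10$. Lemma~\ref{lem:planted} thus applies whenever $n^1\leq Hv/(200b)$, which proves (iii). \qed

\end{document}
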